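# Unbiased Quantization with Shared Randomness: Exact Structure and Provably Near-Optimal Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased quantizers compress gradients and model weights, and they become much more accurate when the encoder and decoder share random bits. Without shared randomness, the best $s$-level unbiased quantizer for a given vector can be found efficiently. With even one shared bit, the design problem is a nonconvex program. To our knowledge, it has been handled only by general-purpose solvers and heuristics, with no approximation guarantee.

We give fully polynomial approximation schemes for this problem, for every fixed number of shared bits and for unrestricted shared randomness. They cover both weighted total variance and maximum variance. On a vector with $d$ entries of $L$ bits, they return an exactly unbiased $s$-message quantizer within a factor $1+\varepsilon$ of optimal, in time $O(d\log d)+\mathrm{poly}(s,L,1/\varepsilon)$. In the unrestricted case we also reach accuracy $\varepsilon$ in time $\mathrm{poly}(d,L,\log(1/\varepsilon))$. The proofs extend White and Singal's analysis of stochastic rounding to *fractional* quantization sets, which describe exactly what shared randomness can achieve.

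## 1 Introduction

In distributed and federated learning, each coordinate of a vector $w\in\mathbb R^d$ is commonly replaced by one of $s$ messages. The reconstruction should be *unbiased*, so that errors average out across clients and inside inner products. It should also be *adaptive*, meaning that the reconstruction values are fitted to $w$.

When a message always decodes to the same value, this is adaptive stochastic quantization (ASQ). ASQ is solved exactly by dynamic programming [ZLK+17, BBMV24]. White and Singal [WS26] give near-linear time approximation schemes for its average-case and worst-case inner product objectives. If the two parties hold a common seed, however, the meaning of a message can itself be random.

**Definition 1 (Scheme).** An *$s$-message scheme* consists of a shared random variable $\mathbf h$, a table of real values $R(h,m)$ for $m\in[s]$, and an encoder. On input $x$, the encoder chooses a message $\mathbf m$ from $x$, $\mathbf h$ and private coins. The decoder outputs $\hat{\mathbf x}=R(\mathbf h,\mathbf m)$. The scheme is *unbiased for $w$* if $\mathbb E[\hat{\mathbf w}_i]=w_i$ for all $i$. It *uses $\ell$ bits* if $\mathbf h$ is uniform on $2^\ell$ values.

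**Definition 2 (Objectives).** Given weights $\lambda_i>0$, write $v_i=\operatorname{Var}[\hat{\mathbf w}_i]$ and
$$\mathsf{SUM}=\sum_{i}\lambda_iv_i,\qquad \mathsf{MAX}=\max_i v_i .$$
For either cost, $\mathrm{OPT}_\ell$ is the infimum over unbiased $s$-message schemes that use $\ell$ bits. $\mathrm{OPT}_\infty$ is the infimum with no restriction on $\mathbf h$.

If the coordinates use independent randomness, then $\operatorname{Var}[\langle\hat{\mathbf w},y\rangle]=\sum_i y_i^2v_i$. So for $\ell=0$ these are the two directional variance objectives of [WS26].

The problem for $\ell\ge1$ was formulated by Ben-Basat et al. [BVP+24] as the design step of QUIC-FL, with $w$ a list of Gaussian quantiles. Their unbiasedness constraints multiply the unknown table by the unknown encoder, and they hand the resulting program to nonlinear solvers. The version for arbitrary vectors, *adaptive unbiased quantization*, is studied in [BBMV25], which gives a fast practical algorithm. As far as we know, it has remained open whether any polynomial-time algorithm approximates $\mathrm{OPT}_\ell$ for general $s$, even for $\ell=1$ or $\ell=\infty$.

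We answer this question for every fixed $\ell$ and for $\ell=\infty$ (Theorem 6). Our starting point is an idea from [WS26]. The best unbiased way to use a quantization set is to round to the two nearest values. As a result, the variance inside an interval of length $D$ exceeds the variance at its endpoints by at most $D^2/4$, and the input can be replaced by a small coreset. We show that both facts survive when the quantization set becomes a measure of total mass $s$, and that such measures capture shared randomness without loss.

### 1.1 Preliminaries

**Inputs.** Rational inputs are scaled to integers. After sorting and merging equal entries (adding their weights), we have integers $w_1<\dots<w_d$ with positive integer weights. Put $\Lambda=\sum_i\lambda_i$ and $\Delta=w_d-w_1$, and let $L$ be an integer with $\Lambda,|w_i|\le2^L$. We assume $2\le s<d$, since the other cases are trivial, and $0<\varepsilon\le1$. Arithmetic on $O(L)$-bit numbers has unit cost.

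**Fractional quantization sets.** A *fractional set* is a finitely supported nonnegative measure $\rho$ on $\mathbb R$ of total mass $s$. It is an *$\ell$-bit set* if the mass of each atom is a multiple of $2^{-\ell}$. Define
$$V_\rho(x)=\min\{\operatorname{Var}(P): P\text{ is a probability distribution with mean }x\text{ and }P\le\rho\},$$
with value $\infty$ if there is no such $P$. Let $\mathrm{cost}(\rho)$ be the objective evaluated at $v_i=V_\rho(w_i)$. Adding mass never increases $V_\rho$, so a measure of mass less than $s$ can always be padded.

A mixture of distributions dominated by $\rho$ is again dominated by $\rho$. Hence $V_\rho(x)+x^2$ is convex. Equivalently, for $x=(1-\theta)a+\theta b$ with $\theta\in[0,1]$,
$$V_\rho(x)\le(1-\theta)V_\rho(a)+\theta V_\rho(b)+(b-x)(x-a).\tag{1}$$

## 2 Background and Motivation

An optimal ASQ solution can be worse than $\mathrm{OPT}_1$ by an unbounded factor. Take $s=3$, unit weights, and
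$$w=(-M-1,\,-M+1,\,M-1,\,M+1).$$
Without shared randomness, two values must enclose the data, and by symmetry we may take the third to be nonnegative. The entry $-M+1$ then has variance at least $2(M-1)$. Now let one shared bit choose between the rows $\{-M,M-2,M+2\}$ and $\{-M-2,-M+2,M\}$. Every entry can be decoded as $w_i+1$ in one row and $w_i-1$ in the other, so every variance is $1$.

Other provable results on shared randomness concern special regimes. Subtractive dithering [Rob62] does not adapt to the input. One-bit messages are studied in [BMV21] for worst-case inputs in $[0,1]$, and [JGC26] find an exact minimax one-bit code for Gaussian sources. The dithered quantizers of [FIK+26, LMW26] are analyzed for randomly rotated inputs as $s\to\infty$.

The closest optimization result is that of Baek, Kim and Chung [BKC25]. They write the design of unbiased locally private mechanisms as a cone program over exponentially many output patterns. Their model has no shared randomness, and they note that limiting the number of outputs destroys convexity.

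## 3 Theoretical Results

### 3.1 The Optimal Encoder

Let $\rho$ be a fractional set, and let $r(u)=\min\{q:\rho((-\infty,q])>u\}$, for $u\in[0,s)$, be its quantile function. For $t\in[0,s-1]$, the *window* $[t,t+1)$ has mean
$$\mu(t)=\int_t^{t+1}r(u)\,du,$$
which is continuous and nondecreasing in $t$.

The *window scheme* of $\rho$ shares a uniform $\mathbf U\in[0,1)$ and uses the table $R(\mathbf U,m)=r(m-1+\mathbf U)$. On input $x$, the encoder finds $t$ with $\mu(t)=x$ and sends the unique $m\in[s]$ with $m-1+\mathbf U\in[t,t+1)$.

**Theorem 1.**

1. Whenever $V_\rho(x)<\infty$, the window scheme of $\rho$ is unbiased at $x$ and has variance exactly $V_\rho(x)$. If $\rho$ is an $\ell$-bit set, it can be run with $\ell$ shared bits.
2. For every scheme that is unbiased for $w$ and has finite variances $v_i$, some fractional set has $V_\rho(w_i)\le v_i$ for all $i$. If the scheme uses $\ell$ bits, $\rho$ can be taken to be an $\ell$-bit set.

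The encoder can therefore be eliminated from the design problem. $\mathrm{OPT}_\infty$ is the infimum of $\mathrm{cost}(\rho)$ over fractional sets, and $\mathrm{OPT}_\ell$ is the infimum over $\ell$-bit sets. By (1), any $\rho$ of finite cost gives a scheme that is unbiased on all of $[w_1,w_d]$.

For $\ell=0$, the theorem recovers the optimality of two-neighbor rounding in [WS26]. Sorted tables with an interpolating encoder are already used in [BVP+24, BBMV25], and we do not claim that form as new. Reading a quantile function at unit spacing is systematic sampling [Mad49]. Without its mean constraint, minimizing the second moment about $x$ over $P\le\rho$ gives the squared distance to a measure of [CCM11]. Theorem 1 is proved in Appendix B.

### 3.2 Algorithms for Unrestricted Shared Randomness

**Theorem 2.** For either objective, a fractional set with $O(d)$ atoms and cost at most $(1+\varepsilon)\mathrm{OPT}_\infty$ can be computed in time $\mathrm{poly}(d,L,\log(1/\varepsilon))$. It is an $\ell_0$-bit set with $\ell_0=O(L+\log(1/\varepsilon))$.

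The same output is thus a $(1+\varepsilon)$-approximation of $\mathrm{OPT}_\ell$ for every $\ell\ge\ell_0$. The proof uses the fact that windows move monotonically, so the inputs that use any given part of $\rho$ are consecutive. This gives a linear program with $O(d)$ rows whose columns can be searched efficiently. The dependence of $\ell_0$ on $L$ cannot be improved.

**Proposition 3.** For $w=(0,1,2^L)$ with unit weights, $s=2$ and the $\mathsf{SUM}$ objective, $\mathrm{OPT}_\ell\ge1.4\cdot\mathrm{OPT}_\infty$ for all $\ell\le L-14$.

Both statements are proved in Appendix C.

### 3.3 Algorithms for a Fixed Number of Shared Bits

By Proposition 3, small $\ell$ needs a separate argument.

**Theorem 4.** Let $\ell\ge1$ and $N=2^\ell$. For either objective, an $\ell$-bit set of cost at most $(1+\varepsilon)\mathrm{OPT}_\ell$ can be computed in time $(dLN/\varepsilon)^{O(N)}$.

Each variance depends on only $N+1$ consecutive table entries, so dynamic programming applies once the entries come from a small candidate set. Finding that set is the difficult part. A tiny change to the table can force an input to use a distant value in order to stay unbiased, which may multiply its variance by a large factor. Appendix D identifies the windows where this can happen and rounds each of them in a safe direction.

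### 3.4 Coresets and Near-Linear Time

**Theorem 5.** In time $O(d\log d)+\mathrm{poly}(s,L,1/\varepsilon)$, one can find a reweighted subset of $w$, containing $w_1$ and $w_d$, whose objective $\mathrm{cost}'$ satisfies
$$(1-\varepsilon)\,\mathrm{cost}(\rho)\le\mathrm{cost}'(\rho)\le(1+\varepsilon)\,\mathrm{cost}(\rho)$$
for every fractional set $\rho$. It has $O(sL^2/\varepsilon^2)$ entries for $\mathsf{SUM}$ and $O(s/\sqrt\varepsilon)$ entries for $\mathsf{MAX}$. Its weights are positive integers with total at most $\Lambda$.

For $\mathsf{MAX}$, this is the endpoint coreset of [WS26] combined with (1). For $\mathsf{SUM}$, we borrow their device of optimizing a bottleneck surrogate in order to partition the input. We then use convexity inside each part. Running the algorithms above on the coreset gives our main result, which is proved together with Theorem 5 in Appendix E.

**Theorem 6.** Fix $\ell\in\{1,2,\dots\}\cup\{\infty\}$ and either objective. There is a deterministic algorithm with runtime $O(d\log d)+\mathrm{poly}(s,L,1/\varepsilon)$ that returns an $s$-message scheme of cost at most $(1+\varepsilon)\mathrm{OPT}_\ell$. The scheme is exactly unbiased on $[w_1,w_d]$. It uses $\ell$ bits if $\ell$ is finite, and $O(L+\log(1/\varepsilon))$ bits otherwise.

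## 4 Discussion

**Limitations.**

- The exponent in Theorem 4 grows with $2^\ell$. We do not obtain a single polynomial bound for all $\ell$ between the constants and the threshold $\ell_0$ of Theorem 2.
- The results are theoretical. Theorem 2 uses the ellipsoid method, and we report no experiments.
- As in the earlier formulations, the objective does not charge for storing the table. In Theorem 6 the table has a description of size $\mathrm{poly}(s,L,1/\varepsilon)$.

**Future Work.**

- Is computing $\mathrm{OPT}_1$ exactly NP-hard?
- Can the additive term in Theorem 6 be made nearly linear in $s$?

## A Technical Preliminaries

**Lemma A.1 ([WS26], Appendix B).** Let $Q\subset\mathbb R$ be finite, and let $q^\downarrow\le z\le q^\uparrow$ be the neighbors of $z$ in $Q$. Every distribution on $Q$ with mean $z$ has variance at least $(q^\uparrow-z)(z-q^\downarrow)$. Unbiased rounding to the two neighbors attains this value.

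**Lemma A.2 ([GLS88], Theorem 6.4.9 and Lemma 6.5.15).** Consider a feasible, bounded linear program in nonnegative variables, with $n$ rows and rational coefficients of at most $\varphi$ bits. Suppose that its dual constraints can be separated in polynomial time. Then a basic optimal solution can be found in time $\mathrm{poly}(n,\varphi)$, regardless of the number of columns.

**Lemma A.3.** For either objective, $\frac1{2\Lambda}\le\mathrm{OPT}_\infty\le\mathrm{OPT}_\ell\le\Lambda\Delta^2/4$.

*Proof.* For the upper bound, round to $\{w_1,w_d\}$. For the lower bound, encode all entries with the same $\mathbf h$. Since $d>s$, two distinct integers receive the same message, and their squared errors add up to at least $1/2$. So $\sum_iv_i\ge1/2$, and either cost is at least $1/(2d)\ge1/(2\Lambda)$. ∎

In Appendices C and D we set
$$\bar V=\Lambda\Delta^2,\qquad \eta=\frac{\varepsilon}{4\Lambda^2}.$$
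By Lemma A.3, we need only compete with solutions in which every $v_i\le\bar V$. Also, raising every variance by $\eta$ raises the cost by at most $\Lambda\eta\le\frac\varepsilon2\mathrm{OPT}_\infty$.

## B Window Schemes are Optimal

*Proof of Theorem 1, part 1.* Let $P\le\rho$ be a probability distribution with mean $x$, and put $g(u)=P(\{r(u)\})/\rho(\{r(u)\})\in[0,1]$. Then $\int_0^s g\,\phi(r)\,du=\mathbb E_P[\phi]$ for every function $\phi$. In particular, $\int g=1$ and $\int gr=x$.

Since $r$ is nondecreasing, $(g-\mathbb 1_{[0,1)})(r-r(1))\ge0$ pointwise. Integrating gives $x\ge\mu(0)$. In the same way, $x\le\mu(s-1)$. So the encoder can find $t$ with $\mu(t)=x$. The point $\mathbf m-1+\mathbf U$ is uniform on $[t,t+1)$. Hence the output has mean $x$, and its law is dominated by $\rho$.

Let $a$ and $b$ be the smallest and largest values of $r$ on this window. The function $(r-a)(r-b)$ is nonpositive on the window and nonnegative outside it. So is $g-\mathbb 1_{[t,t+1)}$. Therefore
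$$0\le\int_0^s\big(g-\mathbb 1_{[t,t+1)}\big)(r-a)(r-b)\,du=\int_0^s g\,r^2\,du-\int_t^{t+1}r^2\,du,$$
where the equality holds because the two weightings have the same mass and the same mean. The window thus has variance at most that of $P$. As $P$ was arbitrary, this variance is $V_\rho(x)$.

If $\rho$ is an $\ell$-bit set, the table depends on $\mathbf U$ only through $\lfloor2^\ell\mathbf U\rfloor$. The encoder can draw the rest of $\mathbf U$ privately. ∎

*Proof of Theorem 1, part 2.* If the scheme uses $\ell$ bits, place mass $2^{-\ell}$ at each of its $s2^\ell$ table entries. This measure dominates the law of every $\hat{\mathbf w}_i$.

In general, we merge values into centers of mass, as in [WS26, BKC25]. Encode all entries with the same $\mathbf h$. For nonempty $S\subseteq[d]$, let $\mathcal E_S$ be the event that some message is sent by exactly the indices in $S$. Put $f_S=\Pr[\mathcal E_S]$. When $f_S>0$, let $q_S$ be the expected decoded value of that message given $\mathcal E_S$.

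At most $s$ of these events occur at once, so $\sum_Sf_S\le s$. For each $i$, the events with $S\ni i$ partition the sample space. Together with Jensen's inequality, this gives
$$\sum_{S\ni i}f_S=1,\qquad\sum_{S\ni i}f_Sq_S=w_i,\qquad\sum_{S\ni i}f_S(q_S-w_i)^2\le v_i .$$
So $\rho=\sum_Sf_S\delta_{q_S}$, padded to mass $s$, satisfies $V_\rho(w_i)\le v_i$. ∎

## C Unrestricted Shared Randomness

Translate the input so that $w_1=0$ and $w_d=\Delta$. Let $K=\lceil8\bar V\Delta/\eta\rceil$. Let $\Gamma$ consist of the multiples of $1/\lceil1/\eta\rceil$ in $[-K,\Delta+K]$. Its elements have $O(L+\log(1/\varepsilon))$ bits.

**Lemma C.1.** If $V_\rho(w_i)\le\bar V$ for all $i$, then some fractional set $\rho'$ supported on $\Gamma$ has $V_{\rho'}(w_i)\le V_\rho(w_i)+\eta$ for all $i$.

*Proof.* Let $P_i\le\rho$ attain $V_\rho(w_i)$. Clip $\rho$ and every $P_i$ to $[-K,\Delta+K]$. This preserves domination and does not increase the second moment of $P_i$ about $w_i$. A value $z$ moves by at most $(z-w_i)^2/K$. So the clipped $P_i$ has mean $w_i+b_i$ with $|b_i|\le\bar V/K$.

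Put $\theta=\bar V/(K\Delta)\le\eta/(8\Delta^2)$. The number $w_i-(1-\theta)b_i/\theta$ lies in $[-\Delta,2\Delta]$, so it is the mean of a distribution on $\{-\Delta,2\Delta\}$. Mix that distribution into the clipped $P_i$ with weight $\theta$. The result has mean $w_i$ and variance at most $V_\rho(w_i)+4\theta\Delta^2\le V_\rho(w_i)+\eta/2$. All these mixtures are dominated by
$$(1-\theta)\rho_{\mathrm{clipped}}+\theta(\delta_{-\Delta}+\delta_{2\Delta}),$$
which has mass at most $s$ because $s\ge2$.

Finally, apply unbiased two-neighbor rounding to $\Gamma$ to all of these measures. This is a positive linear map, so it preserves domination. It also preserves masses and means, and it adds at most $\eta^2/4$ to each variance. ∎

Introduce a variable $f_{I,q}\ge0$ for each nonempty interval of indices $I\subseteq[d]$ and each $q\in\Gamma$. Consider the constraints
$$\sum_{I,q}f_{I,q}\le s,\qquad\sum_{I\ni i,\,q}f_{I,q}=1,\qquad\sum_{I\ni i,\,q}f_{I,q}\,q=w_i,\qquad\sum_{I\ni i,\,q}f_{I,q}(q-w_i)^2\le v_i,\tag{2}$$
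where the last three are imposed for every $i$. For $\mathsf{SUM}$ we minimize $\sum_i\lambda_iv_i$. For $\mathsf{MAX}$ we replace all the $v_i$ by one variable and minimize it.

**Lemma C.2.** A solution of (2) gives a fractional set on $\Gamma$ with $V_\rho(w_i)\le v_i$ for all $i$. Conversely, a fractional set on $\Gamma$ of finite cost gives a solution of (2) with $v_i=V_\rho(w_i)$.

*Proof.* Given $f$, pad $\rho=\sum_{I,q} f_{I,q}\delta_q$ to mass $s$. It dominates $\sum_{I\ni i,q}f_{I,q}\delta_q$, which is a probability distribution with mean $w_i$ and variance at most $v_i$.

Given $\rho$, let $[t_i,t_i+1)$ be the window of $w_i$. Since $\mu$ is monotone, $t_1<\dots<t_d$. So $I(u)=\{i:u\in[t_i,t_i+1)\}$ is an interval for every $u$. Let $f_{I,q}$ be the Lebesgue measure of $\{u\in[0,s):I(u)=I,\ r(u)=q\}$. The constraints follow from Theorem 1. ∎

**Lemma C.3.** Suppose that $\rho$ has $n$ atoms, all in an interval of length $B$, and let $N=2^\ell$. Averaging $r$ over each cell $[j/N,(j+1)/N)$ gives an $\ell$-bit set $\tilde\rho$ with at most $2n$ atoms and $V_{\tilde\rho}\le V_\rho+B^2/N$.

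*Proof.* Only cells that contain a jump of $r$ create new values, which gives the bound on atoms.

Let $x=\mu(t)$, and choose consecutive multiples $t^-\le t\le t^+$ of $1/N$ in $[0,s-1]$. The windows at $t^\pm$ have second moment about $x$ at most $V_\rho(x)+B^2/N$. They are unions of cells, so averaging keeps their means and does not increase these second moments. Since $\mu(t^-)\le x\le\mu(t^+)$, some mixture of the two averaged windows has mean $x$. That mixture is dominated by $\tilde\rho$. ∎

*Proof of Theorem 2.* Find a basic optimal solution of (2). It has at most $3d+1$ nonzero variables. By Lemmas C.1 and C.2, it yields a fractional set of cost at most $(1+\varepsilon/2)\mathrm{OPT}_\infty$. Apply Lemma C.3 with $B=\Delta+2K$ and $\ell_0=\lceil\log_2(B^2/\eta)\rceil$. Each variance rises by at most $\eta$, so the final cost is at most $(1+\varepsilon)\mathrm{OPT}_\infty$.

**Runtime.** Apart from $O(d)$ explicit constraints, the dual of (2) has one constraint for each pair $(I,q)$, of the form
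$$\sum_{i\in I}\big(\alpha_i+\beta_iq-\gamma_i(q-w_i)^2\big)\le\tau .$$
For each of the $O(d^2)$ intervals, the left side has degree at most two in $q$. Its maximum over $\Gamma$ is attained at an end of $\Gamma$ or at a grid point next to the vertex of the parabola. Separation therefore takes polynomial time, and Lemma A.2 applies. ∎

*Proof of Proposition 3.* Let $M=2^L$. Consider the two-message scheme that decodes $(0,1,M)$ as
$$\Big(\tfrac{1-M}3,\tfrac{2M+1}3,\tfrac{2M+1}3\Big)\text{ with probability }\tfrac1M,\qquad\Big(\tfrac13,\tfrac13,M+\tfrac13\Big)\text{ otherwise}.$$
It is unbiased, and its cost is $\frac1M(1-\frac1M)(\frac19+\frac49+\frac19)M^2<\frac23M$.

Now take an $\ell$-bit scheme of cost at most $M$. Conditioned on any value $h$, each mean squared error is at most $2^\ell M\le(M/100)^2$. So row $h$ consists of a value $a_h$ within $M/100$ of $0$ and a value $b_h$ within $M/100$ of $M$. Unbiasedness at $0$ gives $\mathbb E[a_{\mathbf h}]\le0$.

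If the input $1$ is decoded as $b_{\mathbf h}$ with probability $p$, then $1\le\mathbb E[a_{\mathbf h}]+1.02Mp$. Its variance is therefore at least $(0.99M-1)^2/(1.02M)\ge0.96M$, using $M\ge2^{14}$. ∎

## D A Fixed Number of Shared Bits

Let $N=2^\ell\ge2$ and $n=sN$. An $\ell$-bit set is a list $r_1\le\dots\le r_n$ whose entries each have mass $1/N$. For $1\le j\le J:=n-N+1$, define the $j$th window and its moments by
$$W_j=\{j,\dots,j+N-1\},\qquad\mu_j=\frac1N\sum_{k\in W_j}r_k,\qquad E_j(x)=\frac1N\sum_{k\in W_j}(r_k-x)^2 .$$
Note that $\mu_{j+1}-\mu_j=(r_{j+N}-r_j)/N$. By Theorem 1, $V_\rho$ is finite exactly on $[\mu_1,\mu_J]$. For $x=(1-\theta)\mu_j+\theta\mu_{j+1}$ with $\theta\in[0,1]$,
$$V_\rho(x)=(1-\theta)E_j(x)+\theta E_{j+1}(x)=E_j(x)+(x-\mu_j)(r_j+r_{j+N}-2x).\tag{3}$$

### D.1 Bounding the Scales

Put $H=\lceil\sqrt{N\bar V}\rceil$, $B=\Delta+2H$ and $\zeta=\eta/(9B)$.

**Lemma D.1.** Given an unbiased $\ell$-bit scheme with all $v_i\le\bar V$, there is an $\ell$-bit set such that:

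- $V_\rho(w_i)\le v_i+\eta$ for all $i$;
- its entries and the data lie in an interval of length $2B$;
- consecutive entries differ by at least $\zeta/n$.

*Proof.* The conditional means $z_{i,h}=\mathbb E[\hat{\mathbf w}_i\mid\mathbf h=h]$ lie in $[w_1-H,w_d+H]$. Clip the table to this interval. Given $h$, let the encoder round $z_{i,h}$ to its two neighbors in the clipped row. Clipping only moves these neighbors closer, so by Lemma A.1 no conditional variance increases. The conditional means do not change. Pass to the $\ell$-bit set formed by the clipped table.

Let $F_j(x)$ denote the last expression in (3). The functions $F_j(x)+x^2$ are affine with nondecreasing slopes $r_j+r_{j+N}$, and $F_j$ agrees with $F_{j+1}$ at $\mu_{j+1}$. Hence $V_\rho=\max_{j<J}F_j$ on $[\mu_1,\mu_J]$.

Now add $\frac\zeta n\big(k-\frac{n+1}2\big)$ to each $r_k$. This keeps the order and creates the required gaps. It lowers $\mu_1$ and raises $\mu_J$, so the data remain covered. Each entry moves by at most $\zeta/2$, so each $F_j(w_i)$ changes by at most $9B\zeta=\eta$. ∎

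### D.2 A Small Candidate Set

Let $0<\beta\le1/(32N^4)$ and $a_{\min}=\zeta/(nN)$. Let $Z$ be the set of numbers $z\delta$, where $z$ is an integer with $|z|\le6N/\beta$ and $\delta$ is a power of two in $[\beta^2a_{\min}/2,\,2B]$. The candidate set is
$$\mathcal C=\{w_i+y+y':i\in[d],\ y,y'\in Z\}.$$

**Lemma D.2.** For every $\rho$ as in Lemma D.1, some $\ell$-bit set $\rho'$ supported on $\mathcal C$ satisfies $V_{\rho'}(w_i)\le(1+O(N^6\beta))\,V_\rho(w_i)$ for all $i$.

*Proof.* Throughout, $x$ denotes an entry of $w$.

**Scales.** Define $a_j=\min_x\sqrt{E_j(x)}$ and $b_k=\min\{a_j:k\in W_j\}$. Every entry of window $j$ lies within $N\sqrt{E_j(x)}$ of $x$. Two entries at distance $D$ contribute at least $D^2/(2N)$ to $E_j(x)$, so window $j$ has diameter at most $\sqrt{2N}a_j\le Na_j$. In particular, $a_{\min}\le a_j\le2B$.

Let $T=2N^2$, and set $r_0=-\infty$ and $r_{n+1}=\infty$. Call window $j$ *right-open* if $r_{j+N}-r_{j+N-1}>Ta_j$, and *left-open* if $r_j-r_{j-1}>Ta_j$. If $j$ is not right-open, every entry of window $j+1$ lies within $(N+T)\sqrt{E_j(x)}$ of $x$. The same holds on the left. Thus
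$$E_{j+1}(x)\le4T^2E_j(x)\ \text{ unless $j$ is right-open},\qquad E_{j-1}(x)\le4T^2E_j(x)\ \text{ unless $j$ is left-open}.\tag{4}$$

**Ownership.** A right-open window *owns* its last entry, and a left-open window owns its first entry. A window that is open on both sides owns all its entries. Suppose that $j$ owns $k$ and that $k\in W_{j'}$ with $j'\ne j$. Then window $j'$ contains both ends of a gap longer than $Ta_j$, so the diameter bound gives
$$a_{j'}>2Na_j.\tag{5}$$
Hence an entry $k$ has at most one owner $j$, and in that case $b_k=a_j$.

**Rounding.** We choose $r'_k=r_k+e_k\in\mathcal C$ as follows.

- If $k$ has no owner, take $|e_k|\le\beta b_k$.
- If its owner is open only on the right, take $e_k\in[N\beta b_k,\,2N\beta b_k]$.
- If its owner is open only on the left, take $-e_k\in[N\beta b_k,\,2N\beta b_k]$.

These choices exist because $r_k$ is within $Nb_k$ of a data point. We use the grid centered at that point whose step is the power of two in $(\beta b_k/2,\beta b_k]$.

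It remains to round each window $j$ that is open on both sides. Let $w^*$ be a data point nearest to $\mu_j$, and put $u=|\mu_j-w^*|\le a_j$. If $u\le\beta a_{\min}$, set $\mu'_j=w^*$. Otherwise, obtain $\mu'_j$ by rounding $\mu_j-w^*$ toward zero to a multiple of the power of two in $(\beta u/2,\beta u]$. In both cases $\mu'_j$ lies between $w^*$ and $\mu_j$, and $|\mu'_j-\mu_j|\le\beta a_j$. For $x\ne w^*$ we have $|x-\mu_j|\ge\max(u,\frac12)$. Since $a_{\min}\le\frac12$, it follows that $|\mu'_j-\mu_j|\le\beta|x-\mu_j|$.

The offsets $r_k-\mu_j$, for $k\in W_j$, sum to zero. Round each of them up or down to a multiple of the power of two in $(\beta a_j/2,\beta a_j]$, keeping their sum zero. Let $r'_k$ be $\mu'_j$ plus the rounded offset. These entries lie in $\mathcal C$, have mean $\mu'_j$, and satisfy $|e_k|\le2\beta a_j$.

**Properties of the rounding.** Define $\mu'_j$ and $E'_j$ from $r'$ using the same index sets $W_j$, and put $\xi=2N\beta$. In all cases $|e_k|\le\xi b_k$. By the triangle inequality,
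$$|\mu'_j-\mu_j|\le\xi a_j,\qquad E'_j(x)\le(1+\xi)^2E_j(x).\tag{6}$$
We also have
$$\begin{aligned}(x-\mu'_j)_+&\le(1+\beta)(x-\mu_j)_+&&\text{if $j$ is right-open},\\(\mu'_j-x)_+&\le(1+\beta)(\mu_j-x)_+&&\text{if $j$ is left-open}.\end{aligned}\tag{7}$$
For windows open on both sides, (7) follows from the choice of $\mu'_j$. Suppose that $j$ is open only on the right. Its last entry rises by at least $N\beta a_j$. Each of its other entries moves by at most $\beta a_j$: this is immediate for unowned entries, and it follows from (5) for entries owned by another window. So $\mu'_j\ge\mu_j$, which gives (7). The left-open case is symmetric.

**Variance.** Let $\rho'$ put mass $1/N$ on each $r'_k$. Whether or not $r'$ is sorted, $\rho'$ dominates every mixture of the perturbed windows. So it suffices to exhibit a good mixture with mean $x$.

Write $x=(1-\theta)\mu_j+\theta\mu_{j+1}$ and $g=\mu_{j+1}-\mu_j>0$. By symmetry, assume $\theta\le\frac12$, so that $E_j(x)\le2V_\rho(x)$ by (3). The interval $[r_j,r_{j+N}]$ has length $Ng$ and contains $x$ and both windows. Hence $a_j,a_{j+1}\le Ng$. By (6), both means move by at most $N\xi g\le g/4$. In particular, $x\le\mu'_{j+1}$.

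*Case 1: $\mu'_j\le x$.* Write $x=(1-\theta')\mu'_j+\theta'\mu'_{j+1}$. Since $\mu'_{j+1}-\mu'_j\ge(1-2N\xi)g\ge g/2$, we have $|\theta'-\theta|\le2N\xi$.

- If $j$ is right-open, (7) gives $\theta'\le\theta(1+\beta)/(1-2N\xi)$.
- Otherwise, (4) gives $\theta'E_{j+1}(x)\le\theta E_{j+1}(x)+8NT^2\xi\,E_j(x)$.

Either way, (3) and (6) yield
$$V_{\rho'}(x)\le(1+\xi)^2\big[(1-\theta')E_j(x)+\theta'E_{j+1}(x)\big]\le(1+O(NT^2\xi))\,V_\rho(x).$$

*Case 2: $x<\mu'_j$.* Since $x\ge\mu_j$, (7) shows that $j$ is not left-open. So $j\ge2$, and (4) gives $E_{j-1}(x)\le4T^2E_j(x)$ and $a_{j-1}\le2Ta_j$.

By (6), $x-\mu_j\le\xi a_j$. As $\sqrt{E_j(x)}\ge a_j$, window $j$ has diameter at least $a_j/2$. Thus $\mu_j-\mu_{j-1}\ge a_j/(2N)$. Using $8NT\xi\le1$, we get
$$x-\mu'_{j-1}\ge\frac{a_j}{2N}-2T\xi a_j\ge\frac{a_j}{4N},\qquad\text{while}\qquad\mu'_j-x\le\xi a_j .$$
So the mixture of the perturbed windows $j-1$ and $j$ with mean $x$ puts weight at most $4N\xi$ on window $j-1$. Hence
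$$V_{\rho'}(x)\le(1+\xi)^2(1+16NT^2\xi)\,E_j(x).$$
Finally, $\theta\le\xi a_j/g\le N\xi$, so $E_j(x)\le V_\rho(x)/(1-N\xi)$.

In both cases the loss is a factor $1+O(NT^2\xi)=1+O(N^6\beta)$. ∎

### D.3 Proving Theorem 4

*Proof.* Take $\beta=c\,\varepsilon/N^6$ for a small absolute constant $c$. By Lemmas D.1 and D.2, some $\ell$-bit set on $\mathcal C$ has cost at most $(1+\varepsilon)\mathrm{OPT}_\ell$. We find the best such set by dynamic programming.

A state is an index $j$ together with a sorted tuple $(r_j,\dots,r_{j+N-1})\in\mathcal C^N$. Initial states have $\mu_1\le w_1$, and final states have $\mu_J\ge w_d$. A transition drops $r_j$ and appends an entry $r_{j+N}\ge r_{j+N-1}$. It is charged the variances (3) of the data points in $(\mu_j,\mu_{j+1}]$, with the left endpoint included when $j=1$. For $\mathsf{SUM}$ the charges are weighted and added, and for $\mathsf{MAX}$ we take their maximum. Paths correspond exactly to the $\ell$-bit sets on $\mathcal C$ of finite cost, and the value of a path is that cost.

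**Runtime.** We have $|\mathcal C|=\mathrm{poly}(d,L,N,1/\varepsilon)$. There are at most $n|\mathcal C|^{N+1}$ transitions, each evaluated in polynomial time. ∎

## E Coresets

Both coresets contain $w_1$ and $w_d$. By (1), $\mathrm{cost}(\rho)$ and $\mathrm{cost}'(\rho)$ are then either both finite or both infinite. We assume that they are finite.

### E.1 Maximum Variance

*Proof of Theorem 5 for $\mathsf{MAX}$.* Find the least integer $D\ge0$ such that $2s$ closed intervals of length $D$ cover $w$. If $D=0$, keep all of $w$.

Otherwise, greedy covering with length $D-1$ exhibits $2s+1$ entries that are pairwise at least $D$ apart. For every value of $\mathbf U$, the window scheme has only $s$ outputs, so at least $s+1$ of these entries have error at least $D/2$. Hence $\mathrm{cost}(\rho)\ge D^2/8$.

Cut each covering interval into $\lceil\sqrt{2/\varepsilon}\,\rceil$ equal pieces. Keep the smallest and largest entry of each nonempty piece, with weight $1$. By (1),
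$$\mathrm{cost}'(\rho)\le\mathrm{cost}(\rho)\le\mathrm{cost}'(\rho)+\varepsilon D^2/8\le\mathrm{cost}'(\rho)+\varepsilon\,\mathrm{cost}(\rho).$$

**Runtime.** After sorting, binary search for $D$ makes $O(L)$ greedy tests, each taking time $O(s\log d)$. ∎

### E.2 Weighted Total Variance

Let $\kappa>0$ be the optimal weighted $s$-means cost of $w$. For every value of $\mathbf U$, the window scheme has only $s$ outputs, so $\kappa\le\mathrm{cost}(\rho)$. For an index interval $I$ with total weight $\Lambda_I$ and diameter $D_I$, put $\Phi(I)=\Lambda_ID_I^2$.

**Lemma E.1.** After sorting, a partition of $[d]$ into $O(sL/\varepsilon)$ intervals with $\sum_I\Phi(I)\le\varepsilon\kappa$ can be found in time $O(d)+\mathrm{poly}(s,L,1/\varepsilon)$.

*Proof.* Let $n_0=2s(L+3)$ and $k=\lceil2/\varepsilon\rceil$. We compute a partition into at most $n_0(k+1)$ intervals that minimizes $\max_I\Phi(I)$.

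To bound this minimum, we use exponential rings around optimal $s$-means centers, as in [HM04]. Group the entries by their nearest center, by their side of it, and by which of the ranges $[0,1),[1,2),[2,4),\dots$ contains their distance to it. This gives at most $n_0$ intervals. A group with range $[0,1)$ contains at most one integer. In every other group, the diameter is at most the distance of any member to its center. So the values $\Phi(I)$ of these groups sum to at most $\kappa$.

Put $\theta=\kappa/(n_0k^2)$, and cut each group into $\lfloor1+\sqrt{\Phi(I)/\theta}\rfloor$ pieces of equal length. Each piece has $\Phi\le\theta$. By Cauchy–Schwarz, there are at most $n_0+\sqrt{n_0\kappa/\theta}=n_0(k+1)$ pieces. The computed partition therefore has $\max_I\Phi(I)\le\theta$, and
$$\sum_I\Phi(I)\le n_0(k+1)\theta\le2\kappa/k\le\varepsilon\kappa .$$

**Runtime.** $\Phi$ is monotone under inclusion and takes integer values of $O(L)$ bits. So we can binary search for the optimal maximum. With prefix sums of the weights, each greedy test takes time $O(n_0k\log d)$. ∎

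The next lemma is a relative-error quantile summary, taken from both ends of an interval.

**Lemma E.2.** Let $I$ be an index interval and $0<\gamma\le1$. There are nonnegative integer weights $\lambda'$ on $I$ with total $\Lambda_I$, supported on $O(L/\gamma)$ entries that include both ends of $I$, such that every nonnegative convex function $f$ satisfies
$$\Big|\sum_{i\in I}(\lambda'_i-\lambda_i)f(w_i)\Big|\le\gamma\sum_{i\in I}\lambda_if(w_i).$$

*Proof.* View $I$ as a sorted list of $m=\Lambda_I$ unit items. Partition the left half of the list greedily from its left end: a block that starts at position $u$ has $1+\lfloor\gamma(u-1)\rfloor$ items, and the last block is truncated at the middle. Partition the right half symmetrically. There are $O(L/\gamma)$ blocks, and the two outer blocks are singletons. Every block $[u,v]$ satisfies $v-u\le\gamma\min(u-1,m-v)$.

Move the weight of each block to its first item. The weight of the first $p$ items changes only if $u\le p<v$ for some block, and then by at most $v-u\le\gamma\min(p,m-p)$. So every prefix and every suffix keeps its weight up to a factor $1\pm\gamma$.

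By convexity, each set $\{f>z\}$ is a disjoint union of a prefix and a suffix, so its weight is preserved up to the same factor. Integrating over $z\ge0$ proves the claim. ∎

*Proof of Theorem 5 for $\mathsf{SUM}$.* Apply Lemma E.2 with $\gamma=\varepsilon/2$ to each interval from Lemma E.1. This keeps $O(sL^2/\varepsilon^2)$ entries, each located by a binary search in the prefix sums.

Let $c_I$ be the midpoint of the values in $I$. On their range, $f(x)=V_\rho(x)+(x-c_I)^2$ is nonnegative and convex, and $0\le f-V_\rho\le D_I^2/4$. Both weightings of $I$ have total $\Lambda_I$, so
$$\Big|\sum_{i\in I}(\lambda'_i-\lambda_i)V_\rho(w_i)\Big|\le\gamma\sum_{i\in I}\lambda_iV_\rho(w_i)+\frac{1+\gamma}4\,\Phi(I).$$
Summing over $I$ gives
$$|\mathrm{cost}'(\rho)-\mathrm{cost}(\rho)|\le\tfrac\varepsilon2\,\mathrm{cost}(\rho)+\tfrac\varepsilon2\kappa\le\varepsilon\,\mathrm{cost}(\rho).\qquad\blacksquare$$

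### E.3 Proving Theorem 6

*Proof.* Put $\varepsilon'=\varepsilon/5$, and proceed as follows.

1. Build the coreset of Theorem 5 with accuracy $\varepsilon'$.
2. Solve the coreset instance with accuracy $\varepsilon'$, using Theorem 2 if $\ell=\infty$ and Theorem 4 otherwise. Call the result $\rho$.
3. Return the window scheme of $\rho$.

The coreset has more than $s$ entries, since otherwise some fractional set would have $\mathrm{cost}'=0$, contradicting Theorem 5 and Lemma A.3. So it is a valid input with the same $L$. Theorem 5 holds for all fractional sets at once, and in particular for all $\ell$-bit sets. Hence
$$\mathrm{cost}(\rho)\le\frac{(1+\varepsilon')^2}{1-\varepsilon'}\,\mathrm{OPT}_\ell\le(1+\varepsilon)\,\mathrm{OPT}_\ell .$$
By Theorem 1 and (1), the window scheme attains this cost, uses the stated number of bits, and is unbiased on $[w_1,w_d]$.

**Runtime.** Step 1 takes time $O(d\log d)+\mathrm{poly}(s,L,1/\varepsilon)$. Step 2 runs on $\mathrm{poly}(s,L,1/\varepsilon)$ entries, so it takes time $\mathrm{poly}(s,L,1/\varepsilon)$ for $\ell=\infty$ and for each fixed $\ell$. ∎
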